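# One Round of Anonymous Messages from Identical Users Simulates Any Curator with Quasipolynomial Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the communication needed to replace a trusted curator by one round of anonymous messages. We use the shuffled model in its strict form: all $n$ users run the same randomizer, with no identities, shared coins or setup. Our guarantees are statistical, so $\delta>0$. They hold against the analyzer when all $n$ users follow the protocol. We bound communication, not running time.

For *arbitrary curators*, we obtain:

- A protocol that runs any randomized algorithm $M:\mathcal X^m\to\mathcal Y$, with $\mathcal X,\mathcal Y$ finite, on a secret random sample of $m\le n$ users. It reveals nothing else, up to error $\xi$. Each user sends $2^{(\log\ell)^{O(1)}}\log^7 n$ bits, where $\ell=m\log|\mathcal X|+\log(|\mathcal Y|/\xi)$, whatever the circuit complexity of $M$. The proof combines a recent quasipolynomial garbling theorem with our main technical result, a compiler that assigns distinct roles to identical users without interaction.

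For two problems left open by Ghazi, Golowich, Kumar, Pagh and Velingker, we obtain:

- Private release of any $B$ counting queries to tolerance $\tau$, with as few users as private multiplicative weights needs. The communication is quasipolynomial in $\log B$, $\log|\mathcal X|$, $\log(1/\delta)$ and $1/\tau$, and polylogarithmic in $n$.
- Selection among $B$ items with $O(\log(B)/\varepsilon)$ users and $\tilde O(B)$ bits per user.

## 1 Introduction

The most accurate algorithms in differential privacy (DP) [DMNS06] are designed for a curator who holds every record. A curator can answer exponentially many counting queries [HR10] and learn any finite hypothesis class from logarithmically many samples [KLN+08]. The local model removes the curator, and for these tasks it can need exponentially more users.

**Shuffled Privacy Model.** In the shuffled model [BEM+17, CSU+19, EFM+19], each user applies a common randomizer to their record. An analyzer receives all the resulting messages in random order. Ghazi et al. [GGKPV19] showed that, with several messages per user, this model nearly matches the curator on histograms and sparse query families using polylogarithmic communication.

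They left two questions about going further. The first, in their appendix on statistical queries, asks whether *dense* families of $B$ queries can be answered as in [HR10] with communication polylogarithmic in $B$. The second is their conjecture that selection costs $B^{\Omega(1)}$ however many messages are sent.

Two recent results in cryptography bear on these questions. Bitansky, Erabelli, Garg and Ishai [BEGI25] turn any garbling of a function into a statistically secure protocol for parties who communicate through a shuffler. Moreover, every function has a garbling of quasipolynomial size [QPSM26]. Composing the two simulates any curator with quasipolynomial communication, *if the users know their indices and play different roles*. We do not claim this composition as new.

The users in [GGKPV19] have no indices. This is a real obstacle, because the analyzer can run the common randomizer itself and take any role that no user happened to take. We remove the obstacle at a cost that is only polylogarithmic in the number of users.

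### 1.1 Results

Throughout, $d=\lceil\log|\mathcal X|\rceil$, and $\mathrm{qp}(\ell)$ denotes a quantity bounded by $2^{(\log\ell)^{O(1)}}$. Every protocol has one round and exactly $n$ honest, identical, private-coin users. Privacy is against the analyzer.

**Simulating a Curator.**

**Theorem 1.1** (Informal version of Theorem 5.2). *Let $M:\mathcal X^m\to\mathcal Y$ be any randomized algorithm on finite sets, and let $n\ge m$. There is a protocol that outputs $M$ applied to $m$ random users, and whose view can be simulated from that output, up to error $\xi$. Each user sends $\mathrm{qp}(md+\log(|\mathcal Y|/\xi))\cdot\log^7n$ bits.*

Taking $m=n$ reproduces any symmetric central mechanism on the same users. For $m<n$ the sample stays secret, so privacy is amplified by subsampling. Consequently, a statistical task on finite data and outputs needs no more samples in this model than in the central model, up to arbitrarily small increases in $\delta$ and in the failure probability.

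**Roles without Identities.** The new ingredient is the following compiler. It does not depend on any garbling theorem.

**Theorem 1.2** (Informal version of Theorem 4.1). *Let $E_1,\dots,E_m:\mathcal X\to\mathbb F_2^L$ be any randomized maps, and let $n\ge m$. There is a protocol that reveals $\sum_\rho E_\rho(x_{u_\rho})$ and nothing else, up to error $\xi$, where $u_1,\dots,u_m$ are secret, distinct, uniformly random users. Each user sends $L\cdot m^6\cdot\mathrm{polylog}(nL/\xi)$ bits.*

| Task | Users | Bits per user | Reference |
|---|---|---|---|
| $B$ queries, $k$-sparse | $\tilde O(1/\tau^2+k/(\varepsilon\tau))$ | $\tilde O(k^2/\varepsilon^2)$ | [GGKPV19] |
| $B$ arbitrary queries | $O(\sqrt{d\log(1/\delta)}\,\log B/(\varepsilon\tau^2))$ | $\mathrm{qp}(\Lambda)\log^7n$ | Corollary 6.1 |
| Selection | $\tilde O_\varepsilon(\sqrt B)$ | $\tilde O(B)$ | [CSU+19] |
| Selection | $O(\log(B)/\varepsilon)$ | $\tilde O(B)$ | Corollary 6.2 |

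*Table 1: $(\varepsilon,\delta)$-DP protocols with identical users. Here $\Lambda=2d\log(B)\log(1/\delta)/\tau$, and $\tilde O$ hides logarithmic factors. The earlier protocols tolerate dropouts, while ours do not.*

**Limitations.** For dense queries we reach communication *quasi*-polylogarithmic in $B$, which falls short of the polylogarithmic bound that [GGKPV19] asked for. The gap comes entirely from the garbling theorem.

Our protocols can also lose privacy if a user drops out or colludes with the analyzer. Some such fragility is unavoidable, since selection needs $\Omega(\sqrt B)$ users once a constant fraction may drop out [CU21].

### 1.2 Overview of the Protocol

The protocol for indexed users has one garbler and one owner for each input. Suppose identical users choose among these roles at random. A choice fills every role exactly once with probability $e^{-\Omega(m)}$, and the failed choices are dangerous. If the garbler's role is empty, the analyzer can play it and read the inputs.

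So a user's contribution must stay hidden unless the other roles are filled. No message can certify that a role is filled, because the analyzer can forge messages.

**Certifying Presence by Absence.** The analyzer can add a user, but it cannot remove one. It is therefore possible to enforce *upper* bounds on the number of users of a given type. As $n$ is known, these give lower bounds too: somebody took role $i$ exactly when at most $n-1$ users did not. The presence of a role is certified by all the users who declined it.

**Counting Locks.** To enforce that at most $a$ users have a given type, we place a secret in a linear system with $a+1$ equations. Each user of that type adds one unknown, whose coefficient vector they publish anonymously. With at most $a$ extra unknowns the secret is determined. With more, it is perfectly hidden.

The threshold must be exact, since one forged user could be the garbler, and $a$ can be close to $n$. Random vectors with logarithmically many nonzero entries over a large field already give an exact threshold with high probability. This is why the cost is polylogarithmic in $n$.

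**Electing the Sample.** Locks compose along Boolean formulas. The users hold several lotteries, and in each one about $m$ of them pick a slot. A formula identifies the first lottery with exactly $m$ entrants and no collision, and ranks its entrants. Each entrant prepares a contribution for every possible rank. Only the right ones are unlocked, and only in sum.

### 1.3 Applications

**Dense Query Families.** Corollary 6.1 answers any $B$ counting queries on a finite domain. It therefore simulates every statistical query algorithm, adaptive or not, that draws its queries from the family. It also learns any finite class agnostically. For example, parities on $d$ bits are learned to constant accuracy from $O(d/\varepsilon)$ users, each sending $\mathrm{qp}(d\log(1/\delta))\log^7n$ bits.

**Selection.** Corollary 6.2 shows that the conjecture of [GGKPV19] fails for identical users, as [BEGI25] showed for indexed users. Selection requires $\Omega(B/n)$ messages per user when $\varepsilon=O(1)$ and $\delta=o(1/B)$ [CGKM21]. So for $n=\Theta(\log B)$, constant $\varepsilon$ and $\delta=B^{-2}$, our communication is optimal up to polylogarithmic factors.

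### 1.4 Related Work

**Secure Computation by Shuffling.** Secure summation by shuffling is due to Ishai et al. [IKOS06]. Beimel et al. [BHNS20] showed that two rounds suffice for any function when a majority is honest. They also studied attacks in which a coalition reruns a protocol on other inputs.

Halevi et al. [HIKR23] introduced additive randomized encodings, in which each party has an index. Their statistical universality is the result of [BEGI25], and Lemma 5.3 below is a version of it. Ad hoc private simultaneous messages protocols [BIK17] handle an unknown set of participants, but use correlated randomness.

**Lower Bounds.** Lower bounds for selection are known for one message [GGKPV19], few messages [CGKM21], robust protocols [CU21] and noisy aggregation [AFN+26]. Our protocol lies outside each of these classes.

**Tools.** We use the formula-based secret sharing of Benaloh and Leichter [BL88]. We also use the classical link between ranks of sparse matrices and perfect matchings in random bipartite graphs [ER64].

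### 1.5 Organization

Section 2 gives definitions. Section 3 constructs the locks, and Section 4 uses them to assign roles. Section 5 simulates an arbitrary curator, and Section 6 derives the applications. Appendix A proves two known lemmas in the form we need.

## 2 Preliminaries

**Notation.** Logarithms are in base 2, and $[k]=\{1,\dots,k\}$. Distances between distributions are in total variation. We assume $n,|\mathcal X|,|\mathcal Y|,B\ge2$.

### 2.1 Differential Privacy

An algorithm $M$ is *$(\varepsilon,\delta)$-DP* if $\Pr[M(x)\in E]\le e^\varepsilon\Pr[M(x')\in E]+\delta$ for all events $E$ and all $x,x'$ that differ in one record.

For $M:\mathcal X^m\to\mathcal Y$ and $n\ge m$, define
$$M^{(n)}(x_1,\dots,x_n)=M(x_{u_1},\dots,x_{u_m}),$$
where $(u_1,\dots,u_m)$ is a uniformly random sequence of distinct elements of $[n]$.

**Lemma 2.1** (Subsampling [BBG18]). *If $M$ is $(\varepsilon,\delta)$-DP, then $M^{(n)}$ is $\big(\ln(1+\frac mn(e^\varepsilon-1)),\frac mn\delta\big)$-DP.*

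### 2.2 Shuffled Model

A protocol consists of a randomizer $R$, which maps a record to a list of messages, and an analyzer $A$. Both may depend on $n$. Each user runs $R$ with independent private coins. The *view* $V(x)$ is the multiset of all messages, and the output is $A(V(x))$. The protocol is $(\varepsilon,\delta)$-DP if $V$ is.

**Definition 2.2** (Simulation). A protocol *$\xi$-simulates* a randomized map $N$ if there is a randomized map $\mathrm{Sim}$ with the following property. For every $x$, the pair $(V(x),A(V(x)))$ is within distance $\xi$ of $(\mathrm{Sim}(Y),Y)$, where $Y\sim N(x)$.

**Lemma 2.3.** *A protocol that $\xi$-simulates an $(\varepsilon,\delta)$-DP map is $(\varepsilon,\delta+(1+e^\varepsilon)\xi)$-DP.*

*Proof.* For neighboring $x,x'$, post-processing gives
$$\Pr[V(x)\in E]\le\Pr[\mathrm{Sim}(N(x))\in E]+\xi\le e^\varepsilon\big(\Pr[V(x')\in E]+\xi\big)+\delta+\xi.\qquad\square$$

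### 2.3 Garbling

A *garbling* of $f:\{0,1\}^\ell\to\mathcal Y$ is a joint distribution of strings $K_{j,b}$, for $j\in[\ell]$ and $b\in\{0,1\}$, with fixed lengths $|K_{j,0}|=|K_{j,1}|$. The string $K_z=(K_{j,z_j})_{j}$ must determine $f(z)$, and its distribution must depend only on $f(z)$. The *size* of the garbling is $|K_z|$.

This object is also called a perfect decomposable randomized encoding. Independent garblings of the output bits of $f$ together form a garbling of $f$. We use two results as black boxes.

**Theorem 2.4** ([QPSM26]). *Every $f:\{0,1\}^\ell\to\{0,1\}$ has a garbling of size $\mathrm{qp}(\ell)$.*

**Theorem 2.5** ([Kol05]). *A Boolean formula of fan-in two, with $s$ leaves and depth $h\ge1$, has a garbling of size $s\cdot h^{O(1)}$.*

## 3 Sums Protected by a Head Count

In this section and the next, $\lambda$ and $L$ are integers satisfying
$$2n\le2^\lambda,\qquad 2\lambda\le L\le2^\lambda.\tag{1}$$
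Let $\mathbb F$ be the field with $2^L$ elements. We identify its additive group with $\mathbb F_2^L$.

### 3.1 Registers

A *register* is a public name $g$. To *add* $y\in\mathbb F$ to it, a user does the following for each position $p\in[L]$. They draw $\lambda$ uniform bits whose XOR is $y_p$, and send $(g,p,b)$ for each of these bits $b$.

The *content* of a register is the sum of the values added to it. The analyzer reads it by taking XORs. The next lemma is the split-and-mix technique of [IKOS06], and is proved in Appendix A.

**Lemma 3.1.** *Suppose $j$ values with sum $y$ are added to a register. The multiset of its messages is within distance $jL2^{1-\lambda}$ of a distribution $\mathcal R(j,y)$. This distribution depends only on $j$ and $y$, and always has content $y$.*

### 3.2 Counting Locks

Suppose each user $u$ holds a private *type* $\theta_u$. A *test* is a pair $(T,a)$, where $T$ is a set of types and $-1\le a\le n$. It is *true* if at most $a$ users have a type in $T$. Since there are exactly $n$ users,
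$$\text{the negation of }(T,a)\text{ is the test }(T^c,\,n-a-1).\tag{2}$$

A *lock* for a test with $a\ge0$ has its own registers, numbered $0,\dots,a$. A lock with $a=-1$ sends nothing and is always called closed.

> **Algorithm 1: Lock for $(T,a)$.** User $u$ has type $\theta_u$ and input $s_u\in\mathbb F$.
>
> 1. Add $s_u$ to register $0$. If $\theta_u\notin T$, stop.
> 2. Draw $v_u\in\mathbb F^{a+1}$ as follows. Each coordinate is independently *active* with probability $\min\{1,12\lambda/(a+1)\}$. Active coordinates are uniform, and the others are zero. If more than $72\lambda$ are active, set $v_u=0$.
> 3. Send one message containing the lock's name and the positions and values of the nonzero entries of $v_u$.
> 4. Draw a uniform $r_u\in\mathbb F$. For each $h$ with $v_u[h]\ne0$, add $r_uv_u[h]$ to register $h$.

Let $W$ be the span of the published vectors, and let $e_0=(1,0,\dots,0)$. Call the lock *open* if $e_0\notin W$, and *closed* otherwise.

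Given the vectors and the inputs, the register contents are uniform on the coset
$$\Big(\sum_us_u\Big)e_0+W.\tag{3}$$
For an open lock, a linear functional that vanishes on $W$ and equals $1$ at $e_0$ recovers $\sum_us_u$. For a closed lock, the coset is $W$, whatever the inputs are.

Call a lock *faulty* if it is open and its test is false, or closed and its test is true.

**Lemma 3.2** (Exactness of locks). *For any fixed types, a lock is faulty with probability at most $3\cdot2^{-\lambda}$.*

The proof uses the following estimate.

**Claim 3.3.** *Let $1\le D\le2^\lambda$. Consider a $D\times D$ matrix whose entries are independently active with probability $\pi\ge\min\{1,6\lambda/D\}$. Active entries are uniform in $\mathbb F$, and the others are zero. The matrix is singular with probability at most $2^{1-\lambda}$.*

*Proof.* We first show that the active entries are likely to contain a perfect matching between rows and columns. This is certain if $\pi=1$, so assume $\pi\ge6\lambda/D$.

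By Hall's theorem, if there is no perfect matching, then some submatrix with side lengths $j$ and $D+1-j$ has no active entry, where $1\le j\le(D+1)/2$. There are at most $2\binom Dj\binom D{j-1}\le2\cdot4^{\lambda j}$ such submatrices. Each has no active entry with probability at most $e^{-\pi jD/2}\le e^{-3\lambda j}$. Since $4/e^3<1/5$, the total probability is at most
$$2\sum_{j\ge1}5^{-\lambda j}\le2^{-\lambda}.$$

Given a perfect matching, the determinant is a nonzero polynomial of degree $D$ in the active entries. By the Schwartz–Zippel lemma and (1), it vanishes with probability at most $D/2^L\le2^{-\lambda}$. $\square$

*Proof of Lemma 3.2.* The case $a=-1$ is immediate. Otherwise, a vector has at most $12\lambda$ active coordinates in expectation. By the Chernoff bound, the truncation in Step 2 affects some user with probability at most $n2^{-72\lambda}\le2^{-\lambda}$. We may therefore analyze untruncated vectors. Let $N$ be their number.

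If $N\ge a+1$, apply Claim 3.3 to $a+1$ of them. Except with probability $2^{1-\lambda}$, they span $\mathbb F^{a+1}$, and the lock is closed.

Now suppose $N\le a$. If $a=0$, then $W=\{0\}$ and the lock is open. If $a\ge1$, extend the list to $a$ vectors by independent draws, and apply Claim 3.3 to their last $a$ coordinates. When this matrix is nonsingular, only the trivial combination of the vectors vanishes on those coordinates. Hence $e_0\notin W$. $\square$

### 3.3 Gates

Let $\Phi$ be a Boolean formula whose leaves are tests. By De Morgan's laws and (2), we can write it with AND and OR only, without changing the number of leaves.

A *sharing* of $s\in\mathbb F$ along $\Phi$ labels the root with $s$. An OR passes its label to each child. An AND gives its children uniformly random labels that sum to its own.

Fix which leaves are true. If $\Phi$ is true, their labels determine $s$. If $\Phi$ is false, the joint distribution of their labels does not depend on $s$ [BL88].

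A *gate* for $\Phi$ has a separate lock for each leaf. A user with input $s_u$ draws a sharing of $s_u$ and submits each leaf label to the corresponding lock.

**Lemma 3.4** (Gates). *Fix the types, the inputs and the published vectors, and suppose no lock is faulty. Let $s=\sum_us_u$.*

1. *If $\Phi$ is true, the register contents determine $s$. Their distribution depends only on $s$ and the multisets of vectors of the locks.*
2. *If $\Phi$ is false, their distribution depends only on those multisets.*

*Proof.* A sharing is linear in the secret and in the uniform choices made at the ANDs. So the sum of the users' independent sharings is a fresh sharing of $s$.

The open locks are exactly the true leaves. By (3), the contents of an open lock determine the total label of its leaf, and can be sampled from that label and the vectors. The contents of a closed lock can be sampled from the vectors alone. Different locks use independent masks $r_u$. Both statements now follow from the properties of sharings. $\square$

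## 4 Assigning Roles to Identical Users

**Theorem 4.1** (Anonymous roles). *Let $m\le n$, let $\lambda,L$ satisfy (1), and let $E_1,\dots,E_m:\mathcal X\to\mathbb F_2^L$ be randomized maps. Define $E(x_1,\dots,x_m)=\sum_\rho E_\rho(x_\rho)$, with independent coins for the summands. There is a protocol that $\xi$-simulates $E^{(n)}$, where*
$$\xi=O(nm^6\lambda^3L\,2^{-\lambda}).$$
*Each user sends $O(m^6\lambda^5L)$ bits in the worst case.*

**Overview.** There are $t_{\max}=\lceil14\lambda\sqrt m\rceil$ lotteries. A type is a vector $\theta=(\theta^1,\dots,\theta^{t_{\max}})$ with independent coordinates. With probability $m/n$, the coordinate $\theta^t$ is a uniform *slot* in $[m^2]$. Otherwise it is $0$.

Lottery $t$ *succeeds* if exactly $m$ users have $\theta^t_u\ne0$ and their slots are distinct. In the first successful lottery, let $u_\rho$ be the user with the $\rho$-th smallest slot.

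Let $I=[t_{\max}]\times[m^2]\times[m]$. For $\alpha=(t,i,\rho)\in I$, let $\Phi_\alpha$ be the conjunction of these conditions:

- Lottery $t$ succeeds, and no earlier lottery does.
- Exactly $\rho-1$ users have $1\le\theta^t_u<i$.
- Exactly $\rho$ users have $1\le\theta^t_u\le i$.

An exact count is the conjunction of a test and a negated test. Distinctness is a conjunction of $m^2$ tests, each allowing at most one user in a slot. So $\Phi_\alpha$ has $O(t_{\max}m^2)$ leaves.

If some lottery succeeds, then exactly one $\Phi_{(t,i,\rho)}$ is true for each $\rho$. For that triple, $u_\rho$ is the only user with $\theta^t_u=i$.

> **Algorithm 2: Anonymous roles.**
>
> *Randomizer, on record $x_u$.*
>
> 1. Draw a type $\theta_u$.
> 2. For each $\alpha=(t,i,\rho)\in I$:
>    - Draw a uniform $\sigma_{u,\alpha}\in\mathbb F$.
>    - If $\theta_u^t=i$, let $w_{u,\alpha}$ be a fresh sample of $E_\rho(x_u)$. Otherwise let $w_{u,\alpha}=0$.
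>    - Submit $\sigma_{u,\alpha}+w_{u,\alpha}$ to a gate for $\Phi_\alpha$.
>    - Submit $\sigma_{u,\alpha}$ to a gate for $\neg\Phi_\alpha$.
> 3. Add $\sum_\alpha\sigma_{u,\alpha}$ to one further register.
>
> *Analyzer.*
>
> 1. Evaluate each test by counting the vectors published for its lock.
> 2. For each $\alpha$, recover the total $g_\alpha$ of the gate whose formula is true. Read the content $g_*$ of the further register.
> 3. Output $g_*+\sum_\alpha g_\alpha$, or $0$ if a recovery fails.

**Analysis.** Theorem 4.1 follows from the next three lemmas. Let $\mathcal P$ consist of the multiset of all types and, for each lock, the multiset of its vectors. The distribution of $\mathcal P$ does not depend on the data.

**Lemma 4.2** (Election). *Some lottery succeeds with probability at least $1-e^{-\lambda}$. Given any value of $\mathcal P$ for which this happens, $(u_1,\dots,u_m)$ is a uniformly random sequence of distinct users.*

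*Proof.* The number of entrants in a lottery is $\mathrm{Bin}(n,m/n)$. It has mean $m$, mode $m$ and variance at most $m$.

By Chebyshev's inequality, it lies within $2\sqrt m$ of $m$ with probability at least $3/4$. That interval contains at most $5\sqrt m$ integers, so the mode has probability at least $3/(20\sqrt m)$.

The slots of $m$ entrants collide with probability at most $\binom m2/m^2\le1/2$. So each lottery succeeds with probability at least $1/(14\sqrt m)$. The lotteries are independent, which gives the first claim.

For the second claim, permuting the users preserves the joint distribution of their types and vectors. It fixes $\mathcal P$, and it acts on $(u_1,\dots,u_m)$ by the same permutation. This action is transitive on sequences of $m$ distinct users. $\square$

**Lemma 4.3** (Efficiency). *There are $O(m^6\lambda^2)$ locks. Each user makes $O(m^6\lambda^3)$ additions and sends $O(m^6\lambda^5L)$ bits.*

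*Proof.* There are $2|I|=2t_{\max}m^3$ gates, each with $O(t_{\max}m^2)$ locks. For each lock, a user makes at most $72\lambda+1$ additions and sends at most one vector, of $O(\lambda L)$ bits. An addition consists of $\lambda L$ messages. By (1), each of these has $O(\lambda)$ bits, including the register's name and the position. $\square$

**Lemma 4.4** (Accuracy and privacy). *Algorithm 2 $\xi$-simulates $E^{(n)}$ with $\xi=O(nm^6\lambda^3L\,2^{-\lambda})$.*

*Proof.* Fix the dataset. We pass from the real view to a simulated one in four steps.

*Step 1: Registers.* Condition on the types, the vectors and all values added to registers. Replace the messages of each register by a sample of $\mathcal R(j,y)$. By Lemmas 3.1 and 4.3, this changes the view by $O(nm^6\lambda^3L2^{-\lambda})$.

The number $j$ of additions to each register is determined by $\mathcal P$. Every user adds once to the further register and once to register $0$ of each lock. All other additions correspond to nonzero entries of published vectors. So the modified view can be sampled from $\mathcal P$ and the register contents.

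*Step 2: Bad events.* Call $\mathcal P$ *good* if some lottery succeeds and no lock is faulty. Both conditions are determined by $\mathcal P$. By Lemmas 3.2, 4.2 and 4.3, $\mathcal P$ is good except with probability $O(m^6\lambda^22^{-\lambda})$. Assume from now on that it is good.

*Step 3: Gates.* Condition also on the assignment of types to users and on all $\sigma_{u,\alpha}$ and $w_{u,\alpha}$. The gates then use independent randomness.

For each $\alpha$, exactly one of the two formulas is true. By Lemma 3.4, the analyzer recovers every $g_\alpha$. By the same lemma, the contents of all registers can be sampled from $\mathcal P$, $(g_\alpha)_{\alpha\in I}$ and $g_*$.

*Step 4: Pads.* Write $\sigma_\alpha=\sum_u\sigma_{u,\alpha}$ and $w_\alpha=\sum_uw_{u,\alpha}$. Then
$$g_\alpha=\sigma_\alpha+\mathbf 1[\Phi_\alpha]\,w_\alpha,\qquad g_*=\sum_\alpha\sigma_\alpha.$$
Now average over the pads. Given the types, the vectors and all $w_{u,\alpha}$, the values $g_\alpha$ are independent and uniform. In characteristic two,
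$$g_*+\sum_\alpha g_\alpha=\sum_{\alpha:\ \Phi_\alpha\text{ true}}w_\alpha=\sum_{\rho=1}^mE_\rho(x_{u_\rho})=:Z.$$
So the analyzer outputs $Z$. By Lemma 4.2, $Z$ has the distribution of $E^{(n)}(x)$ given any good $\mathcal P$.

The simulator receives $Z$ and draws $\mathcal P$ itself. If $\mathcal P$ is not good, it outputs the empty view. Otherwise it draws independent uniform $g_\alpha$ and sets $g_*=Z+\sum_\alpha g_\alpha$. It then samples the register contents as in Step 3 and the messages as in Step 1.

Given a good $\mathcal P$, this reproduces exactly the joint distribution of the modified view and the output. The only errors are those of Steps 1 and 2. $\square$

## 5 Simulating an Arbitrary Curator

We encode records as $d$-bit strings, and treat unused strings as some fixed record.

**Theorem 5.1** (From garbling to anonymous messages). *Let $M(x)=f(x,\omega)$, where $x\in\mathcal X^m$ and $\omega$ is a uniform bit string of fixed length. Suppose $f$ has a garbling of size $\Gamma\ge1$. For every $n\ge m$ and $\xi\in(0,1/2]$, some protocol $\xi$-simulates $M^{(n)}$ with $O(\Gamma m^6\log^7(n\Gamma/\xi))$ bits per user.*

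**Theorem 5.2** (Any curator). *Let $M:\mathcal X^m\to\mathcal Y$ be any randomized map between finite sets. Let $n\ge m$ and $\xi\in(0,1/2]$, and put $\ell=md+\lceil\log(2|\mathcal Y|/\xi)\rceil$. Some protocol $\xi$-simulates $M^{(n)}$ with $\mathrm{qp}(\ell)\log^7n$ bits per user.*

*If $M$ is $(\varepsilon,\delta)$-DP, the protocol is $(\varepsilon',\frac mn\delta+(1+e^{\varepsilon'})\xi)$-DP, where $\varepsilon'=\ln(1+\frac mn(e^\varepsilon-1))$.*

We need the following form of the result of [BEGI25], who achieve a smaller overhead. A short proof is in Appendix A.

**Lemma 5.3** (Additive encoding). *In the setting of Theorem 5.1, let $\lambda\ge1$ and $L=2\lambda^2\Gamma$. There are randomized maps $E_1,\dots,E_m:\mathcal X\to\mathbb F_2^L$, a decoder $\mathrm{Dec}$ and a simulator $\mathrm{Sim}'$ with the following property. For every $x\in\mathcal X^m$, if $Z=\sum_\rho E_\rho(x_\rho)$ and $Y\sim M(x)$, then $(Z,\mathrm{Dec}(Z))$ is within distance $4\lambda\Gamma2^{-\lambda}$ of $(\mathrm{Sim}'(Y),Y)$.*

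*Proof of Theorem 5.1.* Let $\lambda=\lceil C\log(n\Gamma/\xi)\rceil$ for a sufficiently large constant $C$, and let $L=2\lambda^2\Gamma$. Then (1) holds. Since $m\le n$, the errors in Theorem 4.1 and Lemma 5.3 are each at most $\xi/2$.

Run the protocol of Theorem 4.1 on the maps of Lemma 5.3, and apply $\mathrm{Dec}$ to its output. Let $\mathrm{Sim}$ be its simulator. The view and output are within $\xi/2$ of $(\mathrm{Sim}(Z),\mathrm{Dec}(Z))$, where $Z\sim E^{(n)}(x)$.

Apply Lemma 5.3 to each choice of $(u_1,\dots,u_m)$ and average. The last pair is then within $\xi/2$ of $(\mathrm{Sim}(\mathrm{Sim}'(Y)),Y)$, where $Y\sim M^{(n)}(x)$. The communication is $O(m^6\lambda^5L)=O(\Gamma m^6\lambda^7)$. $\square$

*Proof of Theorem 5.2.* Order $\mathcal Y$, and let $c=\lceil\log(2|\mathcal Y|/\xi)\rceil$. For $\omega\in\{0,\dots,2^c-1\}$, let $f(x,\omega)$ be the least $y$ with $\Pr[M(x)\le y]>\omega2^{-c}$. For uniform $\omega$, each output probability changes by at most $2^{-c}$. So $f(x,\omega)$ is within $\xi/2$ of $M(x)$.

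The function $f$ has $\ell$ input bits and at most $\ell$ output bits. By Theorem 2.4, it has a garbling of size $\mathrm{qp}(\ell)$. Apply Theorem 5.1 with error $\xi/2$, and note that $m$ and $\log(1/\xi)$ are at most $\ell$. The privacy claim follows from Lemmas 2.1 and 2.3. $\square$

## 6 Dense Query Families and Selection

For $q:\mathcal X\to\{0,1\}$ and a dataset $x$, write $q(x)$ for the average of $q$ over the records. Let $\varepsilon,\tau\in(0,1]$ and $\delta\in(0,1/2]$. Below, $C$ is a sufficiently large absolute constant.

### 6.1 Dense Query Families

**Corollary 6.1.** *Fix any queries $q_1,\dots,q_B:\mathcal X\to\{0,1\}$, and let $\Lambda=2d\log(B)\log(1/\delta)/\tau$. For each task below, there is an $(\varepsilon,\delta)$-DP protocol with $\mathrm{qp}(\Lambda)\log^7n$ bits per user that succeeds on every dataset with probability at least $0.9$.*

1. *Estimate every $q_j(x)$ to within $\tau$, provided $n\ge C\sqrt{d\log(1/\delta)}\,\log B/(\varepsilon\tau^2)$.*
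2. *Find $j$ with $q_j(x)\ge\max_{j'}q_{j'}(x)-\tau$, provided $n\ge C\log B\,(1/\tau^2+1/(\varepsilon\tau))$.*

*Proof.* In both parts, $m$ is at least a large constant times $\log B/\tau^2$. By Hoeffding's inequality for sampling without replacement, with probability $0.99$ every query has sample average within $\tau/4$ of $q_j(x)$. We apply Theorem 5.2 with $\xi=\delta/100$.

For Part 1, we use private multiplicative weights [HR10] (see [Vad17, Section 4]). It is a $(1,\delta)$-DP algorithm on $m=O(\sqrt{d\log(1/\delta)}\,\log B/\tau^2)$ records. With probability $0.99$, it answers all $B$ queries on them to within $\tau/8$.

Its output has $B$ entries, so we shorten it. By Hoeffding's inequality, some list of $s=O(\log B/\tau^2)$ records agrees with the sample to within $\tau/8$ on all queries. Let $M$ output the first list in $\mathcal X^s$ that agrees with the released answers to within $\tau/4$, or a fixed list if there is none. This step is post-processing, and it gives $\log|\mathcal Y|\le sd$.

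The analyzer evaluates the queries on the list. The error is at most $\tau/4+\tau/8+\tau/4<\tau$. Since $n\ge2m/\varepsilon$, the protocol is $(\varepsilon,\delta/2+(1+e)\xi)$-DP, and hence $(\varepsilon,\delta)$-DP.

For Part 2, let $M$ be the $(\tau,0)$-DP exponential mechanism [MT07] on $m=O(\log B/\tau^2)$ records. With probability $0.99$, it selects a query within $O(\log B/(\tau m))\le\tau/2$ of the best on the sample. This query is within $\tau$ of the best on $x$. We have $n\ge m$ and $n\ge2\tau m/\varepsilon$, so $\varepsilon'\le\frac mn(e^\tau-1)\le\varepsilon$.

In both parts, $\ell=\Lambda^{O(1)}$, and the failure probability is at most $0.02+\xi$. $\square$

For agnostic learning, take $q_j$ to indicate that the $j$-th hypothesis labels a record correctly.

### 6.2 Selection

In the selection problem of [GGKPV19], records are vectors $x_u\in\{0,1\}^B$. The goal is a coordinate whose sum is within $n/10$ of the largest. The following result does not use Theorem 2.4.

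**Corollary 6.2.** *For $n\ge C\log(B)/\varepsilon$, there is an $(\varepsilon,\delta)$-DP protocol that solves selection with probability at least $0.9$. Each user sends $B\cdot\mathrm{polylog}(Bn/\delta)$ bits.*

*Proof.* Take $m=\Theta(\log B)$ with a large constant. Let $\nu_1,\dots,\nu_B$ be independent, with $\Pr[\nu_j=v]=2^{-v-1}$ for $v\ge0$. Let $M$ output the least $j$ that maximizes the score $\nu_j+\sum_{\rho\le m}x_{\rho,j}$.

*Privacy.* If $j$ wins on some sample, it also wins on any neighboring sample once $\nu_j$ is raised by $2$. So $M$ is $(\ln4,0)$-DP. By Lemma 2.1, $M^{(n)}$ is $(\varepsilon,0)$-DP for $n\ge3m/\varepsilon$.

*Accuracy.* With probability $0.98$, all sample averages are within $1/40$ of the true averages, and all $\nu_j\le\log B+7\le m/20$. The output is then valid.

*Garbling.* Replace each $\nu_j$ by the number of leading zeros among $c=\lceil\log(200B/\delta)\rceil$ fair coins. This changes $M$ by at most $\delta/200$.

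Let $a_{j,v}$ indicate that the score of $j$ is at least $v$. Counting and addition have logarithmic-depth formulas. So $a_{j,v}$ has a formula of size $\mathrm{poly}(m+c)$ and depth $O(\log(m+c))$.

Fix $v$ and one bit of the output. For an interval $J$ of indices, let $F_J$ be that bit of the first $j\in J$ with $a_{j,v}=1$, whenever such a $j$ exists. Split $J$ into halves $J_0,J_1$, and put $O=\bigvee_{j\in J_0}a_{j,v}$. Then
$$F_J=(O\wedge F_{J_0})\vee(\neg O\wedge F_{J_1}).$$
So $F_{[B]}$ has a formula of size $O(B\log B)$ and depth $O(\log B)$ in the $a_{j,v}$. The output bit is the OR, over $0\le v\le m+c$, of
$$F_{[B]}\wedge\bigvee_ja_{j,v}\wedge\neg\bigvee_ja_{j,v+1}.$$

By Theorem 2.5, the truncated mechanism has a garbling of size $B\cdot\mathrm{polylog}(B/\delta)$. Apply Theorem 5.1 with error $\delta/200$. The protocol $(\delta/100)$-simulates $M^{(n)}$, and Lemma 2.3 completes the proof. $\square$

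## 7 Conclusion and Open Problems

When the number of users is known and all of them follow the protocol, identities are not needed to replace a curator in one round. Their absence multiplies the communication by a factor polynomial in the sample size and polylogarithmic in the number of users.

Theorem 5.1 is linear in the garbling size up to logarithms, so better garblings improve our bounds directly. In particular, garblings of polynomial size would make the communication in Corollary 6.1 polylogarithmic in $B$.

We have not optimized the factor $m^6$, and it would be interesting to find the true cost of assigning $m$ roles. Another question is how many dropouts identical users can tolerate with comparable communication. Our locks tolerate none, and [CU21] rules out a constant fraction.

## A Proofs of Auxiliary Lemmas

*Proof of Lemma 3.1.* Let $\mathcal R(j,y)$ be the distribution obtained when the first value is $y$ and the other values are zero.

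Fix a position $p$. Its messages are determined by the number of ones among them. For $\lambda$ uniform bits with XOR $b$, this number has generating function
$$2^{-\lambda}\big((1+\zeta)^\lambda+(-1)^b(1-\zeta)^\lambda\big).$$
For two additions with bits $b$ and $b'$, the product of the generating functions is
$$4^{-\lambda}\Big((1+\zeta)^{2\lambda}+(-1)^{b+b'}(1-\zeta)^{2\lambda}+\big((-1)^b+(-1)^{b'}\big)(1-\zeta^2)^\lambda\Big).$$

Replacing $(b,b')$ by $(b\oplus b',0)$ changes only the last term. The coefficients of the difference have absolute sum at most $4\cdot2^{-\lambda}$, so the distance is at most $2^{1-\lambda}$. Make this replacement $j-1$ times at each of the $L$ positions. $\square$

*Proof of Lemma 5.3.* Role $1$ draws $\omega$ and the garbling. Each bit of $z=(x,\omega)$ is *owned* by the role that knows it.

Consider one of the $\Gamma$ positions of $K_z$. Role $1$ knows two candidate bits $k_0,k_1$ for it. The owner of the relevant input knows the bit $\beta$ that selects $k_\beta$.

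We allocate $2\lambda$ cells to this position, indexed by $(s,b)\in[\lambda]\times\{0,1\}$. Each cell holds a string in $\mathbb F_2^\lambda$. With fresh randomness:

- The owner draws uniform bits $\beta^1,\dots,\beta^\lambda$ with XOR $\beta$. For each $s$, it contributes a uniform string to cell $(s,1-\beta^s)$.
- Role $1$ draws uniform bits $c^1,\dots,c^\lambda$ with XOR $k_0$. It contributes a uniform string to each cell $(s,b)$ with $c^s\oplus b(k_0\oplus k_1)=0$.

All other contributions are zero. The value $E_\rho(x_\rho)$ is the total contribution of role $\rho$ to all cells, and it has length $2\lambda^2\Gamma$.

Put $o^s=c^s\oplus\beta^s(k_0\oplus k_1)$. Given $k_0,k_1$ and $\beta$, the vector $o$ is uniform among vectors with XOR $k_\beta$, and it is independent of $(\beta^s)_s$. In the sum $Z$, there are two cases:

- If $o^s=0$, the two cells with index $s$ are independent and uniform.
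- If $o^s=1$, cell $(s,\beta^s)$ is zero, and the other cell is uniform.

The decoder sets $o^s=1$ exactly when one of the two cells is zero. It recovers $k_\beta=\bigoplus_so^s$ except with probability $2\lambda2^{-\lambda}$.

For privacy, $o$ is the all-ones vector with probability at most $2^{1-\lambda}$. For any other $o$, the bits $\beta^s$ with $o^s=1$ are independent and uniform. So, up to distance $2^{1-\lambda}$, the cells can be sampled from $k_\beta$ alone. To do so, draw $o$, set a random one of the two cells to zero wherever $o^s=1$, and fill the remaining cells uniformly.

Given $z$ and the garbling, different positions are independent. So $Z$ can be sampled from $K_z$, up to distance $\Gamma2^{1-\lambda}$. In turn, $K_z$ determines $f(z)$ and can be sampled from it. The total error is at most $(2\lambda+2)\Gamma2^{-\lambda}\le4\lambda\Gamma2^{-\lambda}$. $\square$
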